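# The Price of Aligning Locally: A Tight Logarithmic Law for Rotational Alignment in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated LoRA, clients can rotate their low-rank factors before the server averages them. We determine, up to absolute constants, how much aggregation error must remain when each client chooses its rotation without seeing the other clients. The benchmark is the dispersion left by the best jointly chosen rotations. Clients share a random seed and may embed their rank-$r$ factors into $r+p$ columns. We prove that the optimal competitive ratio is **infinite for $p\le1$** and is **$\Theta(\log(2+r/p))$ for every $p\ge2$**. The upper bound is attained by a new rule, *transport alignment*. It preserves every local update exactly and needs no assumption on conditioning, heterogeneity or distance to a reference. The lower bound holds for every measurable rule, already with two clients. It follows from a new Hermite tail inequality for frame-valued functions on Gaussian space.

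## 1 Introduction

LoRA represents a weight update as $BA$, with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times d}$ (Hu et al., 2022). In its simplest federated form, $N$ clients upload their factors and the server computes the averages $\bar B$ and $\bar A$. This only requires sums of small messages, but it incurs the aggregation error

$$E=\bar B\bar A-\frac1N\sum_{i=1}^N B_iA_i .$$

**Challenge of Local Alignment.** Zhang et al. (2026) observed that part of this error is an artifact of coordinates, because $(BR,R^\top A)$ represents the same update whenever $RR^\top=I$. In their method, FedRot-LoRA, each client rotates toward the previous global adapter. Their analysis bounds $E$ by squared distances to that reference and assumes a positive alignment gain. It leaves open whether rotations chosen separately can remove as much misalignment as rotations chosen together.

**The Competitive Alignment Problem.** Stack the factors as $X=\binom{B}{A^\top}\in\mathbb R^{2d\times r}$, where $r\le d$. A *local rule of width* $k=r+p$ is a measurable map

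$$\varphi(X,\omega)=XR,\qquad R\in\mathbb R^{r\times k},\quad RR^\top=I_r .$$

Equivalently, $\varphi\varphi^\top=XX^\top$. The seed $\omega$ is shared and independent of the inputs. The rule may also use anything fixed in advance, such as the previous adapter. FedRot-LoRA is a deterministic local rule with $p=0$.

Client $i$ uploads $\tilde X_i=\varphi(X_i,\omega)$. Since $E=-\frac1N\sum_i(\tilde B_i-\bar B)(\tilde A_i-\bar A)$,

$$\|E\|_F\le\|E\|_*\le\Phi(\tilde X_1,\dots,\tilde X_N):=\frac1{4N^2}\sum_{i,l}\|\tilde X_i-\tilde X_l\|_F^2, \tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm. A coordinator who sees all inputs can reduce the dispersion $\Phi$ to

$$\Phi^*=\min_{Q_1,\dots,Q_N\in O(r)}\Phi(X_1Q_1,\dots,X_NQ_N).$$

When $A_i=B_i^\top$, the second inequality in (1) is an equality, so $\Phi^*$ is exactly the coordinator's least error. Call a rule *$\rho$-competitive* if $\mathbb E\|E\|_*\le\rho\,\Phi^*$ for all $N$ and all inputs. Let $\rho^*(r,p,d)$ be the infimum of the attainable $\rho$.

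**Our Approach.** For the upper bound, each client moves a shared frame continuously until its span contains the client's singular directions. Large directions enter first and are then frozen. For the lower bound, we smooth an arbitrary rule and show that the smoothed rule loses many singular directions at every scale.

The contributions are the following.

- We prove that for all $d\ge2r+2$,
$$\rho^*(r,p,d)=\begin{cases}\infty,&p\le1,\\ \Theta\big(\log(2+r/p)\big),&p\ge2.\end{cases}$$
Two extra columns give a logarithmic ratio. A constant ratio requires, and is obtained with, a constant fraction of extra columns.
- We show that a reference does not remove the lower bound in the directions where that reference is small.
- We show that randomness and extra width are both needed even if rotations are replaced by arbitrary exact refactorizations.

## 2 Related Work

### 2.1 Alignment in Federated LoRA

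**(1) Alignment to a reference.** Besides FedRot-LoRA, Meng et al. (2026) use Procrustes alignment in federated fine-tuning, and Zheng et al. (2026) align adapters to an anchor by invertible maps. Charisopoulos et al. (2021) use Procrustes alignment for distributed eigenspace estimation. Perturbation bounds for such alignment deteriorate as the overlap with the reference becomes singular (Teng & Li, 2023).

**(2) Other server operations.** GLoRA (Chen et al., 2026) computes a consensus subspace from the individual uploads. Linear sketches with a nonlinear decoder (Tropp et al., 2017) are another option. These methods replace factor averaging and lie outside our model.

### 2.2 Stable Choice of Representatives

**(1) Canonicalization.** The closest earlier work is Dym et al. (2024). They prove that orthogonal actions admit no continuous canonicalization, and they construct continuous weighted frames instead. At full width $k=2d$, the rule $X\mapsto(XX^\top)^{1/2}$ is $2$-competitive by Araki & Yamagami (1981). The use of a shared seed to coordinate separate choices comes from correlated sampling (Bavarian et al., 2020).

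**(2) Energy and tail bounds.** Topology can force a frame to have infinite energy, as with Wannier functions (Monaco et al., 2018). Our argument for $p\le1$ is of this kind. For $p\ge2$ the energy can be finite, and we need a quantitative bound. Ours is a matrix counterpart of the Fourier tail bounds of Bourgain (2002) and Kindler et al. (2018), with a different proof.

To our knowledge, neither side of the $\log(2+r/p)$ law appears in the literature.

## 3 Methods

Throughout, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the operator norm.

**Motivating Example.** Take $r=1$ and $B=A^\top=u$ with $|u|=1$. Since $u$ and $-u$ give the same update, a competitive rule must produce the same output on both. A width-one rule must therefore jump somewhere on a path from $u$ to $-u$, and two clients on opposite sides of the jump cancel. With $k$ columns, a client can use the unit vector $u^\top G/|u^\top G|$, where $G$ is a shared Gaussian matrix. Its mean squared derivative is finite exactly when $k\ge3$.

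Higher rank adds two difficulties. The $r$ directions compete for the $k$ columns. Also, directions with small singular values are unstable and must not disturb the large ones.

**Alignment Schedule.** Let $p\ge2$ and $L=1+\log(k/p)$. Fix a smooth nondecreasing function $b$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\Psi(x)=(1-\lambda b(x))^{-2}-1,\qquad\lambda=1-(1+L)^{-1/2}.$$

Thus $\Psi$ rises from $0$ to $L$ on $[0,1]$. For $\sigma>0$ and a time $t=j+\tau$ with $j\in\mathbb Z$ and $\tau\in[0,1]$, write $v=t+\log\sigma$ and define

$$h_t(\sigma)=(1-\tau)\Psi(j+\log\sigma)+\tau\Psi(j+1+\log\sigma),$$

$$\alpha_t(\sigma)=e^{-h_t(\sigma)}\big(1-b(v-2)\big)^{24},\qquad\beta_t(\sigma)=\frac1{1+e^{-2v}}.$$

We call each interval $[j,j+1]$ a *window*.

**Transport Alignment.** Let $S\in\mathbb R^{r\times r}$ be positive definite and let $Z\in\mathbb R^{r\times k}$ have rank $r$. Set

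$$m_t=p+\operatorname{tr}e^{-2h_t(S)},\qquad J_t=\big[-m_t^{-1/2}\beta_t(S)Z,\ \ \alpha_t(S)\big].$$

Let $P_t$ be the orthogonal projection onto the $k$-dimensional space $K_t=\ker J_t\subset\mathbb R^k\oplus\mathbb R^r$. This space starts at $\mathbb R^k\oplus0$ and equals $\ker Z\oplus\mathbb R^r$ for large $t$. We carry a frame along it by parallel transport (Kato, 1950):

$$T_t'=(P_t'P_t-P_tP_t')T_t,\qquad T_{-\infty}=\binom{I_k}{0}. \tag{2}$$

Write $T_t=\binom{T_t^0}{T_t^1}$ and define $R(S,Z)=T^1_\infty$. Since $K_\infty$ contains $0\oplus\mathbb R^r$, we have $RR^\top=I_r$.

> **Algorithm 1: Transport Alignment (one round)**
> 1. From a fresh shared seed, all clients generate the same standard Gaussian matrix $G\in\mathbb R^{2d\times k}$.
> 2. Client $i$ computes the polar decomposition $X_i=U_iS_i$.
> 3. It solves (2) and uploads $\tilde X_i=X_iR(S_i,U_i^\top G)$.
> 4. The server averages the uploads.

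Rank-deficient inputs are handled by a limit, as described in Appendix A.1.

**Complexity Analysis.** The work involving $d$ is $O(drk)$. Equation (2) involves only matrices with at most $k+r$ rows and columns, and we analyze its exact solution. The upload grows by the factor $1+p/r$.

## 4 Theoretical Analysis

### 4.1 Error Analysis of Transport Alignment

**Theorem 4.1 (Upper Bound).** *Let $p\ge2$. For all $X,X'\in\mathbb R^{2d\times r}$, transport alignment satisfies*

$$\mathbb E\|\varphi(X)-\varphi(X')\|_F^2\le C\log(2+r/p)\min_{Q\in O(r)}\|X-X'Q\|_F^2. \tag{3}$$

*Consequently, $\mathbb E\|E\|_*\le\mathbb E\Phi\le C\log(2+r/p)\,\Phi^*$ for every $N$ and all inputs.*

*Interpretation.* The bound depends only on the disagreement that no choice of rotations can remove. It vanishes when the inputs agree up to rotation, however far they have moved during the round.

The server can also return to rank $r$. By (1), some matrix of rank at most $r$ lies within nuclear distance $\Phi^*$ of the true average. The rank-$r$ truncated SVD of $\bar B\bar A$ therefore has error at most $2\|E\|_*+\Phi^*$.

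### 4.2 No Local Rule Does Better

Let $Z$ be a standard Gaussian matrix. For a square-integrable matrix function $F(Z)$ with Hermite components $F_\ell$ of degree $\ell$, define

$$\mathcal O_tF=\sum_\ell e^{-t\ell}F_\ell,\qquad\mathcal I(F)=\sum_\ell\ell\,\mathbb E\|F_\ell\|_F^2 .$$

These are the Ornstein–Uhlenbeck smoothing of $F$ and its Dirichlet energy $\mathbb E|\nabla F|^2$.

**Theorem 4.2 (Tail Inequality for Frames).** *Let $1\le r_0\le r$, and let $F:\mathbb R^{r_0\times n}\to\mathbb R^{r\times(r+p)}$ be measurable with $FF^\top=I_r$. Suppose that for each $i\le r_0$, negating row $i$ of $Z$ negates row $i$ of $F(Z)$ and fixes its other rows, almost everywhere. Then*

$$\mathbb E\|F-\mathcal O_tF\|_F^2\ge c\,t\,r_0-p\qquad(0<t\le1). \tag{4}$$

*Moreover, $\mathcal I(F)=\infty$ if $p\le1$, and $\mathcal I(F)\ge c\,r_0\log(c\,r_0/p)$ if $p\ge2$.*

**Theorem 4.3 (Lower Bound).** *Let $d\ge2r+2$ and $\varepsilon>0$. Fix a reference with $B_{\rm ref}^\top B_{\rm ref}=A_{\rm ref}A_{\rm ref}^\top$, and let $r_0\ge1$ be the number of singular values of $B_{\rm ref}$ that are at most $\varepsilon$. Suppose a local rule is $\rho$-competitive, with $\rho<\infty$, on two-client instances satisfying*

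$$\|B_i-B_{\rm ref}\|\le2\varepsilon,\qquad\|A_i-A_{\rm ref}\|\le2\varepsilon .$$

*Then $p\ge2$ and $\rho\ge c\log(2+r_0/p)$.*

Taking the zero reference gives the main result.

**Corollary 4.4 (Optimal Ratio).** *For $d\ge2r+2$, we have $\rho^*(r,p,d)=\infty$ if $p\le1$, and*

$$c\log(2+r/p)\le\rho^*(r,p,d)\le C\log(2+r/p)\qquad\text{if }p\ge2 .$$

*Interpretation.* The hard inputs for the corollary have $B_i=A_i^\top$ with orthonormal columns. The logarithm is thus present for perfectly conditioned adapters, and ill-conditioning costs at most a further constant factor. By (4), each dyadic noise scale between about $p/r$ and $1$ contributes a constant to the ratio.

### 4.3 Randomness and Extra Width Are Both Needed

A *refactorization of width $k$* replaces $(B,A)$ by any pair of inner dimension $k$ with the same product. This includes invertible alignment and QR or SVD normalization.

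**Proposition 4.5.**

1. *Let $k=r<d$. For every randomized refactorization and every integer $n\ge2$, there are two clients with $\Phi^*\le\pi^2/(4n^2)$ and $\Pr(\|E\|\ge\frac12)\ge1/n$.*
2. *Let $r\le k\le d-r$. For every deterministic refactorization and every $\varepsilon>0$, there are a rank-$r$ orthogonal projection $P$ and finitely many clients with $\|B_iA_i-P\|_F\le\varepsilon$ and $\|\bar B\bar AP\|_F\le\varepsilon$.*

*Interpretation.* Without extra width, the expected error can be of order $\sqrt{\Phi^*}$ instead of $\Phi^*$. Without randomness, averaging can erase an update on which all clients almost agree. Both statements apply to FedRot-LoRA as worst cases over unrestricted inputs. They do not describe typical training runs.

## 5 Conclusion

Choosing rotations locally costs a factor $\Theta(\log(2+r/p))$ over choosing them jointly, and no finite factor is possible with fewer than two extra columns. The result concerns one aggregation step, and we have not optimized its constants or run experiments. The logarithmic lower bound applies to orthogonal rules, with the error measured in nuclear norm or by dispersion. Whether non-orthogonal refactorizations can avoid the logarithm remains open.

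## A Proofs

### A.1 Proof of Theorem 4.1

The matrix $J_t$ has full row rank, so $P_t$ is continuous in $t$ and smooth in $(t,S,Z)$ on each window. For very negative $t$ it is a smooth function of $(e^{2t},S,Z)$, including at $e^{2t}=0$. Hence (2) is well posed, and $T_t$ and $R$ are smooth in $(S,Z)$. Parallel transport satisfies

$$T^\top T=I,\qquad TT^\top=P,\qquad PT'=0 .$$

We use two consequences of the construction.

- *Equivariance.* $R(QSQ^\top,QZ)=QR(S,Z)$ for $Q\in O(r)$.
- *Freezing.* Suppose $Sx=\sigma x$ and $t+\log\sigma\ge3$. Then $(0,x)\in K_s$ for all $s\ge t$. Since $PT'=0$, it follows that $x^\top R=x^\top T_t^1$.

A prime denotes $\partial_t$, and $\delta$ denotes the derivative in a direction $(\delta S,\delta Z)$. At the base point, take $S=\operatorname{diag}(\sigma_i)$. Write $\alpha,\beta$ for $\alpha_t(S),\beta_t(S)$, with diagonal entries $\alpha_i,\beta_i$. For smooth $f$, the divided-difference formula reads

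$$(\delta f(S))_{il}=\delta S_{il}\int_0^1(\partial_\sigma f)\big(\sigma_l+u(\sigma_i-\sigma_l)\big)\,du. \tag{5}$$

**Lemma A.1 (Schedule).**

1. *$0\le\alpha_i,\beta_i\le1$ and $\alpha_i^2+\beta_i^2\ge1/81$.*
2. *$p+\sum_i\alpha_i^2\le m\le\min\{k,\ 2(p+\sum_i\alpha_i^2)\}$.*
3. *On each window, $h'(\sigma)\in[0,L]$ is constant in $t$, and $m'/(2m)\in[-L,0]$ is nondecreasing.*
4. *$\int_{\mathbb R}e^{-2t}\beta_i^2\,dt\le C\sigma_i^2$, and*
$$\int_{\mathbb R}e^{-2t}\Big(\|\delta\alpha\|_F^2+\|\delta\beta\|_F^2+\frac{(\delta m)^2}{m}\Big)dt\le C\|\delta S\|_F^2 .$$

*Proof.* For part 1, $v\le-1$ implies $\alpha_t=1$, and $v\ge-1$ implies $\beta_t\ge1/9$.

For part 2, $\alpha_t\ne e^{-h_t}$ implies $v>2$, and hence $h_t=L$. Also $re^{-2L}\le p$.

For part 3, $h_t$ is affine in $t$ on a window. So $m_t$ is a sum of exponentials and is log-convex there.

For part 4, we have $\beta_t\le\min(1,e^{2v})$ and $e^{-2t}=\sigma^2e^{-2v}$, which gives the first bound. We next show that

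$$\sup_{\sigma>0}\int e^{-2t}|\partial_\sigma f_t(\sigma)|^2dt\le C\qquad\text{for }f_t\in\{\beta_t,\ e^{-h_t},\ \alpha_t\}. \tag{6}$$

The integrand equals $e^{-2v}|\sigma\partial_\sigma f_t|^2$. For $\beta_t$, use $|\sigma\partial_\sigma\beta_t|\le2\beta_t$.

For $e^{-h_t}$, the derivative is supported on at most two windows, where $v\ge-1$. Let $\Psi_0,\Psi_1$ be the two values of $\Psi$ in the definition of $h_t$, and let $\dot\Psi_0,\dot\Psi_1$ be the derivatives of $\Psi$ at those points. Then

$$|\sigma\partial_\sigma e^{-h_t}|\le(1-\tau)\dot\Psi_0e^{-(1-\tau)\Psi_0}+\tau\dot\Psi_1e^{-\tau\Psi_1}.$$

The definition of $\Psi$ gives $\dot\Psi\le C(1+\Psi)^{3/2}$, while $\int_0^1\tau^2e^{-2\tau\Psi}d\tau\le C(1+\Psi)^{-3}$. This proves (6) for $e^{-h_t}$. The cutoff in $\alpha_t$ adds a bounded term supported on $2\le v\le3$, so (6) holds for $\alpha_t$ too.

By (5), (6) and Jensen's inequality, $\int e^{-2t}\|\delta f_t(S)\|_F^2dt\le C\|\delta S\|_F^2$ for all three functions. Finally, Cauchy–Schwarz gives $(\delta m)^2\le4m\|\delta e^{-h_t(S)}\|_F^2$. ∎

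Define

$$\zeta=\sqrt k\,\|Z^+\|,\qquad w=1+(\zeta e^{-L})^{1/12},\qquad V=T'.$$

For Gaussian $Z$ and $p\ge2$, we have $\mathbb E\|Z^+\|\le e\sqrt k/p$ (Halko et al., 2011, Proposition 10.2). For $r=1$ this follows from $\mathbb E\|Z^+\|^2=1/(p-1)$. Therefore $\|w\|_{L^{12}}\le C$.

The speed $\|V\|$ can be of order $L$, so a direct estimate would cost $L^2$. The next lemma saves one factor of $L$. It uses the monotonicity behind Oja's flow (Oja, 1989), in the manner of a positive commutator estimate (Kato, 1968).

**Lemma A.2 (Velocity).** *On each window, $\int_j^{j+1}V^\top V\,dt\preceq CLw\,I$.*

*Proof.* Let $\kappa=1-b(v-2)$. Put $\gamma=-24\kappa'/\kappa$ where $\kappa>0$, and $\gamma=0$ elsewhere. Regard these as functions of $S$, and set

$$D=\operatorname{diag}\Big(\frac{m'}{2m}I_k,\ h'(S)\Big),\qquad\hat D=\operatorname{diag}\big(0,\ \beta'\beta^{-1}+\gamma\big).$$

The relation $JT=0$ says $\alpha T^1=m^{-1/2}\beta ZT^0$. Using it gives $-J'T=J(D+\hat D)T$. Also $JV=-J'T$ and $PV=0$. Hence

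$$V=(I-P)DT+\hat V,\qquad\hat V=(I-P)\hat DT .$$

We first bound $\hat V$. Let $\mathcal U\subset\mathbb R^r$ be the span of the coordinates on which $\gamma\ne0$. On $\mathcal U$ we have $\alpha=e^{-L}\kappa^{24}$, $\beta\succeq I/2$ and $0\preceq\gamma\preceq C\kappa^{-1}$. For $x\in\mathcal U$, the vector $(\sqrt m\,Z^+\beta^{-1}\alpha x,\ x)$ lies in $K_t$. Thus

$$|(I-P)(0,x)|\le2\zeta e^{-L}|\kappa^{24}x|.$$

The compression $M$ of $I-P$ to $0\oplus\mathcal U$ therefore satisfies $0\preceq M\preceq I$ and $M\preceq(2\zeta e^{-L})^2\kappa^{48}$. By operator monotonicity of $x^{1/24}$,

$$M\preceq M^{1/24}\preceq Cw\kappa^2 .$$

It follows that $\|\gamma M\gamma\|\le Cw$. Since $\|\beta'\beta^{-1}\|\le2$, we get $\|\hat V\|^2\le Cw$.

Lemma A.1(3) gives $D'\succeq0$, so

$$(T^\top DT)'\succeq V^\top(V-\hat V)+(V-\hat V)^\top V\succeq V^\top V-\hat V^\top\hat V .$$

Integrate over the window and use $\|D\|\le L$. ∎

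**Lemma A.3 (Sensitivity).** *Let $H_t=(I-P_t)\delta T_t$. Then*

$$\|S\,\delta R\|_F^2\le C\|\delta S\|_F^2+CLw\int_{\mathbb R}e^{-2t}\|H_t\|_F^2\,dt .$$

*Proof.* Put $\Omega_t=T_t^\top\delta T_t$, so that $\Omega_{-\infty}=0$. Applying $\delta$ to $T^\top V=0$ gives $\Omega'=V^\top H-H^\top V$. By Cauchy–Schwarz and Lemma A.2,

$$\|\Omega_{j+1}-\Omega_j\|_F^2\le4\Big\|\int_j^{j+1}V^\top V\Big\|\int_j^{j+1}\|H\|_F^2\le CLw\int_j^{j+1}\|H\|_F^2 .$$

Write $\Omega_j$ as the sum of its earlier increments. Young's convolution inequality yields

$$\sum_je^{-2j}\|\Omega_j\|_F^2\le CLw\int e^{-2t}\|H_t\|_F^2\,dt. \tag{7}$$

Let $g_j(\sigma)=\sigma\,b(j+\log\sigma-3)$, which is $C$-Lipschitz. By freezing, $g_j(S)R=g_j(S)T_j^1$ identically in $(S,Z)$. Differentiating gives

$$g_j(S)\,\delta R=g_j(S)\,\delta T_j^1+\delta g_j(S)\,(T_j^1-R).$$

Consider the rows $i$ with $\sigma_i\in[e^{4-j},e^{5-j})$. For these, $g_j(\sigma_i)=\sigma_i$ and $(0,e_i)\in K_j$, so $e_i^\top\delta T_j^1=e_i^\top T_j^1\Omega_j$. By (5),

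$$\sigma_i|e_i^\top\delta R|\le e^{5-j}|e_i^\top T_j^1\Omega_j|+C|e_i^\top\delta S| .$$

Square this, sum over these rows using $\|T_j^1\|\le1$, sum over $j$, and apply (7). ∎

From now on $Z$ is standard Gaussian, with rows $z_i^\top$. At a fixed time, put

$$\Gamma=JJ^\top,\qquad Y=\beta^{-1}T^1,\qquad\Lambda=YY^\top,\qquad\mu=\|T^0\|_F^2 .$$

From $JT=0$ and $P=I-J^\top\Gamma^{-1}J$ we get

$$T^1=\beta Y,\qquad m^{-1/2}ZT^0=\alpha Y,\qquad\Lambda=\beta^{-1}(I-\alpha\Gamma^{-1}\alpha)\beta^{-1}. \tag{8}$$

**Lemma A.4 (Moments).** *Uniformly in $S$, $t$ and $i$,*

$$\|\mu/m\|_{L^{12}}+\|\Lambda_{ii}\|_{L^{12}}+\|(\Gamma^{-1})_{ii}\|_{L^{6/5}}\le C .$$

*Proof.* Delete row $i$ of $J$, and let $\Pi_i$ be the upper left $k\times k$ block of the projection onto the resulting kernel. Then $0\preceq\Pi_i\preceq I$, and $\Pi_i$ is independent of $z_i$.

Deleting one row adds a rank-one projection to $P$, so $\mu_i:=\operatorname{tr}\Pi_i\in[\mu,\mu+1]$. Also $\Pi_i$ fixes every vector orthogonal to all $z_l$ with $l\ne i$, so $\mu_i\ge p+1\ge3$.

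Put $\chi_i=z_i^\top\Pi_iz_i/\mu_i$ and $q_i=\chi_i\mu_i/m$. The squared distance from row $i$ of $J$ to the span of the other rows is $\alpha_i^2+\beta_i^2q_i$. Together with (8), this gives

$$(\Gamma^{-1})_{ii}=\frac1{\alpha_i^2+\beta_i^2q_i},\qquad\Lambda_{ii}=\frac{q_i}{\alpha_i^2+\beta_i^2q_i},\qquad\mu=p+\sum_i\frac{\alpha_i^2}{\alpha_i^2+\beta_i^2q_i}. \tag{9}$$

Given $\Pi_i$, the variable $\chi_i$ is a weighted average of independent squared standard Gaussians, with weights at most $1/\mu_i$. If $\mu_i\ge n$ for an integer $n$, the weight vector is a convex combination of uniform weights on $n$ coordinates. By Jensen's inequality, every convex moment of $\chi_i$ is then at most that of a chi-square variable with $n$ degrees of freedom divided by $n$. Taking $n=3$ and $n=50$ gives

$$\|\chi_i\|_{L^{30}}+\|\chi_i^{-1}\|_{L^{5/4}}+\|\chi_i^{-1}\mathbf 1_{\mu_i\ge50}\|_{L^{24}}\le C. \tag{10}$$

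If $\mu\ge\max(m,50)$, then $q_i\ge\chi_i$ for every $i$, and (9) gives

$$\mu\le p+81\sum_i\alpha_i^2\big(1+\chi_i^{-1}\mathbf 1_{\mu_i\ge50}\big).$$

Otherwise $\mu/m\le25$. By Minkowski's inequality and Lemma A.1(2), $\|\mu/m\|_{L^{24}}\le C$.

If $\mu+1\le m$, then $q_i\le\chi_i$, so $\mu\ge p+\sum_i\alpha_i^2/(1+\chi_i)$. Cauchy–Schwarz and Lemma A.1(2) give

$$\frac m\mu\le\frac4m\Big(p+\sum_i\alpha_i^2(1+\chi_i)\Big).$$

Otherwise $m/\mu\le2$. Thus $\|m/\mu\|_{L^{30}}\le C$.

Finally, (9) and Lemma A.1(1) give

$$\Lambda_{ii}\le81\Big(1+\chi_i\frac{\mu+1}m\Big),\qquad(\Gamma^{-1})_{ii}\le81\Big(1+\chi_i^{-1}\frac m\mu\Big).$$

Apply Hölder's inequality with $\frac1{24}+\frac1{24}=\frac1{12}$ and $\frac45+\frac1{30}=\frac56$. ∎

**Lemma A.5 (Mean Sensitivity).** *Let $\delta S$ be deterministic. Let $\delta Z$ be independent of $Z$, with independent $\mathcal N(0,\Xi)$ columns. Then*

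$$\mathbb E\|S\,\delta R\|_F^2\le CL\Big(\|\delta S\|_F^2+\sum_i\sigma_i^2\Xi_{ii}\Big).$$

*Proof.* Applying $\delta$ to $JT=0$ gives $\|H\|_F=\|\Gamma^{-1/2}\delta J\,T\|_F$. By (8),

$$\delta J\,T=\Theta Y-m^{-1/2}\beta\,\delta Z\,T^0,\qquad\Theta=\delta\alpha\,\beta-\delta\beta\,\alpha+\frac{\delta m}{2m}\beta\alpha .$$

The matrix $\Theta$ is deterministic. Lemma A.1(2) and (4) give $\int e^{-2t}\|\Theta\|_F^2\,dt\le C\|\delta S\|_F^2$.

Changing the signs of rows of $Z$ preserves its law and fixes $w$ and $\mu$. It conjugates $\Gamma$ and $\Lambda$ by the corresponding sign matrix.

For the term $\Theta Y$, consider the random matrices $n_{il}=\sqrt w\,\Gamma^{-1/2}e_ie_l^\top Y$ as vectors in $L^2$. Their inner products are

$$\langle n_{il},n_{i'l'}\rangle=\mathbb E\big[w(\Gamma^{-1})_{ii'}\Lambda_{ll'}\big].$$

By sign symmetry, this vanishes unless every index occurs an even number of times. Hence the groups $\{n_{il},n_{li}\}$ for $i<l$, and the group $\{n_{ii}\}_i$, are mutually orthogonal.

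In the last group, distinct vectors have nonpositive inner products. Indeed, for $i\ne l$, (8) gives

$$(\Gamma^{-1})_{il}\Lambda_{il}=-\frac{\alpha_i\alpha_l}{\beta_i\beta_l}(\Gamma^{-1})_{il}^2 .$$

Splitting that group according to the sign of $\Theta_{ii}$, we obtain

$$\mathbb E\,w\|\Gamma^{-1/2}\Theta Y\|_F^2\le2\sum_{i,l}\Theta_{il}^2\,\mathbb E\big[w(\Gamma^{-1})_{ii}\Lambda_{ll}\big]\le C\|\Theta\|_F^2 .$$

The last step uses Lemma A.4 and Hölder's inequality with exponents $12$, $\frac65$ and $12$.

For the other term, average over $\delta Z$ first. Sign symmetry and the same Hölder inequality give

$$\mathbb E\,\frac wm\|\Gamma^{-1/2}\beta\,\delta Z\,T^0\|_F^2=\sum_i\beta_i^2\Xi_{ii}\,\mathbb E\Big[w(\Gamma^{-1})_{ii}\frac\mu m\Big]\le C\sum_i\beta_i^2\Xi_{ii}.$$

Integrate both estimates against $e^{-2t}$ and apply Lemmas A.1(4) and A.3. ∎

**Completing the proof.** First let $X$ and $X'$ have rank $r$. By equivariance, $\varphi(X'Q)=\varphi(X')$. We may therefore assume that $Q=I$ attains the minimum in (3), so that $X^\top X'$ is symmetric positive semidefinite. Then $X_s=(1-s)X+sX'$ has rank $r$ for all $s\in[0,1]$.

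Almost surely, $X_s^\top G$ has rank $r$ for all $s$ simultaneously. Indeed, failure means that $G^\top X_sx=0$ for some $s$ and some unit vector $x$. This places $G$ in a smooth $r$-parameter family of subspaces of codimension $k>r$, whose union is null. Hence $s\mapsto\varphi(X_s)$ is almost surely smooth.

Fix $s$, and let $\delta$ be the derivative along the segment. By equivariance, $\varphi=USR(S,U^\top G)$ is unchanged when $(U,S)$ is replaced by $(UQ,Q^\top SQ)$. Choose a smooth deterministic family $Q$ so that, at this point, $S$ is diagonal and $U^\top\delta U=0$.

Put $\Delta=(X'-X)Q$ and $\Delta^{\parallel}=U^\top\Delta$. Differentiating $X_sX_s^\top=US^2U^\top$ gives

$$\delta U\,S=(I-UU^\top)\Delta,\qquad\delta S_{il}=\frac{\sigma_l\Delta^\parallel_{il}+\sigma_i\Delta^\parallel_{li}}{\sigma_i+\sigma_l}.$$

Therefore $\|\delta U\,S\|_F^2+\|\delta S\|_F^2\le2\|X-X'\|_F^2$.

Since $U^\top\delta U=0$, the matrix $\delta Z=\delta U^\top G$ is independent of $Z=U^\top G$. Its column covariance is $\Xi=\delta U^\top\delta U$, so $\sum_i\sigma_i^2\Xi_{ii}=\|\delta U\,S\|_F^2$. Now

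$$\delta\varphi=\delta U\,SR+U\,\delta S\,R+US\,\delta R,$$

and Lemma A.5 gives $\mathbb E\|\delta\varphi\|_F^2\le CL\|X-X'\|_F^2$. Integrating over $s$ proves (3), because $L\le C\log(2+r/p)$.

For rank-deficient $X$, choose a polar decomposition $X=US$ measurably and put $X^{(n)}=U(S+2^{-n}I)$. By (3), the increments of $\varphi(X^{(n)})$ have summable $L^2$ norms, so the sequence converges almost surely. Define $\varphi(X)$ as its limit, and use $[X,0]$ on any null event where the rule is undefined. Then $\varphi\varphi^\top=XX^\top$, and Fatou's lemma extends (3) to all inputs.

Summing (3) over pairs of clients and using (1) completes the proof. ∎

### A.2 Proof of Theorem 4.2

Fix $t\in(0,1]$, and let $M=\mathcal O_tF$ and $k=r+p$. The function $M$ is smooth, satisfies $\|M\|\le1$, and has the same sign symmetry as $F$.

Let $\Pi$ and $\Pi'$ be the spectral projections of $MM^\top$ and $M^\top M$ for the interval $[0,\frac12]$. Write $\nu=\operatorname{rank}\Pi$. Then $\operatorname{rank}\Pi'=\nu+p$ and $\Pi M=M\Pi'$. Since $FF^\top=I$,

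$$\|F-M\|_F^2\ge(1-2^{-1/2})^2\,\nu. \tag{11}$$

We show that $\mathbb E\nu$ must be large.

**1. Gradient bounds.** For each input coordinate $a$, Gaussian integration by parts gives

$$\partial_aM(Z)=(e^{2t}-1)^{-1/2}\,\mathbb E_{Z'}\Big[F\big(e^{-t}Z+\sqrt{1-e^{-2t}}\,Z'\big)Z'_a\Big],$$

where $Z'$ is an independent standard Gaussian matrix. The variables $Z'_a$ are orthonormal and $\|F\|=1$. For unit vectors $x$ and $y$, Bessel's inequality therefore bounds both $\sum_a|x^\top\partial_aM|^2$ and $\sum_a|\partial_aM\,y|^2$ by $1/(2t)$. At every point,

$$\sum_a\big(\|\Pi\,\partial_aM\|_F^2+\|\partial_aM\,\Pi'\|_F^2\big)\le\frac{\nu+p}t. \tag{12}$$

**2. A unit vector that moves only through the small singular directions.** Fix a smooth $g:\mathbb R\to[0,1]$ that equals $1$ below $\frac14$ and $0$ above $\frac12$. Put

$$Y=\big[g(MM^\top),\ M\big]\in\mathbb R^{r\times(r+k)}.$$

Then $YY^\top\succeq I/4$. Let $Q$ be the projection onto the row space of $Y$. For each set $\mathcal S$ of $r$ columns, put

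$$\psi_{\mathcal S}=\frac{\det Y_{\mathcal S}}{\sqrt{\det YY^\top}} .$$

Thus $\psi$ is the normalized exterior product of the rows of $Y$. It satisfies the standard identities

$$|\psi|=1,\qquad\sum_{\mathcal S\ni i}\psi_{\mathcal S}^2=Q_{ii},\qquad|\partial_a\psi|=\|(YY^\top)^{-1/2}\partial_aY\,(I-Q)\|_F .$$

The first two follow from Cauchy–Binet. The third follows by making the rows orthonormal at the given point and differentiating their exterior product.

If $(x,y)\in\ker Y$, then $(I-\Pi)My=0$, so $y=\Pi'y$. Hence $I-Q\preceq I_r\oplus\Pi'$, and

$$|\partial_a\psi|^2\le4\|\partial_ag(MM^\top)\|_F^2+4\|\partial_aM\,\Pi'\|_F^2 .$$

The divided differences of $g$ are bounded, and they vanish when both eigenvalues exceed $\frac12$. Consequently,

$$\|\partial_ag(MM^\top)\|_F\le C\|\Pi\,\partial_a(MM^\top)\|_F\le C\big(\|\Pi\,\partial_aM\|_F+\|\partial_aM\,\Pi'\|_F\big).$$

Combining this with (12) gives

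$$|\nabla\psi|^2\le C(\nu+p)/t. \tag{13}$$

**3. Parity forces this vector to move.** Negating row $i\le r_0$ of $Z$ negates row $i$ and column $i$ of $Y$. Thus $\psi_{\mathcal S}$ is odd in row $i$ of $Z$ whenever $i\notin\mathcal S$.

A function that is odd in each of $\ell$ disjoint groups of variables has no Hermite component of degree below $\ell$. Its energy is therefore at least $\ell$ times its squared norm. Summing over $\mathcal S$ gives

$$\mathbb E|\nabla\psi|^2\ge\mathbb E\sum_{i\le r_0}\sum_{\mathcal S\not\ni i}\psi_{\mathcal S}^2=r_0-\mathbb E\sum_{i\le r_0}Q_{ii}\ge r_0-\mathbb E\nu. \tag{14}$$

The last step holds because the upper left $r\times r$ block of $Q$ is a positive semidefinite contraction of rank at most $\nu$.

Together, (13) and (14) give $\mathbb E\nu\ge ctr_0-p$. With (11), this proves (4).

**4. Summing over scales.** We have $\int_0^\infty(1-e^{-t\ell})^2t^{-2}dt\le2\ell$. Let $p\ge1$ and $t_0=2p/(cr_0)$, with $c$ as in (4). If $t_0<1$, then

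$$2\,\mathcal I(F)\ge\int_{t_0}^1\mathbb E\|F-\mathcal O_tF\|_F^2\,\frac{dt}{t^2}\ge\frac{cr_0}2\log\frac1{t_0}.$$

This is the claimed bound after decreasing $c$. If $t_0\ge1$, that bound is trivial.

**5. The case $p\le1$.** By appending a zero column and unused input variables, we may assume $p=1$ and $n\ge3$. Suppose $\mathcal I(F)<\infty$, so that $F\in W^{1,2}_{\rm loc}$.

Fix all input rows except the first, and restrict the first to a two-dimensional sphere centered at the origin. By Fubini's theorem over the other rows, the radius and the orientation, some such restriction lies in $W^{1,2}(\mathbb S^2)$ and satisfies the sign symmetry almost everywhere.

Average this restriction over small spherical caps. By the two-dimensional Poincaré inequality, the squared distance from each average to the set $\{R:RR^\top=I\}$ is at most a constant times the energy in the cap. This tends to zero uniformly as the caps shrink (Schoen & Uhlenbeck, 1983). We obtain a continuous map $f$ from $\mathbb S^2$ to the rank-$r$ matrices in $\mathbb R^{r\times(r+1)}$, with

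$$f(-z)=\operatorname{diag}(-1,1,\dots,1)f(z).$$

Let $\xi$ be the tautological line bundle over $\mathbb{RP}^2$, and let $a=w_1(\xi)$. The rows of $f$ embed $\xi\oplus\mathbb R^{r-1}$ in the trivial bundle of rank $r+1$. The complementary line bundle then has total Stiefel–Whitney class $(1+a)^{-1}=1+a+a^2$. This is impossible, because $a^2\ne0$ and a line bundle has $w_2=0$. ∎

### A.3 Proof of Theorem 4.3

**1. The hard family.** The reference satisfies $A_{\rm ref}^\top=OB_{\rm ref}$ for some $O\in O(d)$. After a fixed rotation of the latent coordinates, $B_{\rm ref}=[B_{\rm small},B_{\rm large}]$ has orthogonal columns, and $B_{\rm small}$ consists of the $r_0$ columns of norm at most $\varepsilon$.

Identify the orthogonal complement of the range of $B_{\rm large}$ with $\mathbb R^n$, where $n=d-r+r_0\ge2r_0+2$. For $U\in\mathbb R^{n\times r_0}$ with orthonormal columns, set

$$B(U)=[\varepsilon U,\ B_{\rm large}],\qquad A(U)^\top=OB(U).$$

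These inputs are admissible, and all singular values of $B(U)$ are at least $\varepsilon$. Let $R(U)$ be the random matrix chosen by the rule.

For two clients $U$ and $U'$, put $\Delta=B(U)R(U)-B(U')R(U')$. Then $E=-\frac14\Delta\Delta^\top O^\top$, so competitiveness says

$$\mathbb E\|\Delta\|_F^2\le\rho\min_{Q\in O(r)}\|B(U)-B(U')Q\|_F^2. \tag{15}$$

Since $R(U')R(U)^\top$ is a contraction, $\|\Delta\|_F^2$ is always at least the minimum on the right. Thus $\rho\ge1$.

**2. Symmetry and regularity.** For a diagonal sign matrix $\vartheta$, the right side of (15) vanishes at $U'=U\vartheta$. Hence

$$R(U\vartheta)=(\vartheta\oplus I)R(U)\quad\text{almost surely}. \tag{16}$$

Also $\varepsilon\|R(U)-R(U')\|_F\le\|\Delta\|_F+\varepsilon\|U-U'\|_F$. With (15), this gives

$$\mathbb E\|R(U)-R(U')\|_F^2\le4\rho\|U-U'\|_F^2. \tag{17}$$

**3. Passing to Gaussian space.** For Gaussian $Z\in\mathbb R^{r_0\times n}$, put

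$$U(Z)=Z^\top(ZZ^\top)^{-1/2},\qquad F_\omega(Z)=R(U(Z),\omega).$$

We have $U(\vartheta Z)=U(Z)\vartheta$. By (16) and Fubini's theorem, $F_\omega$ satisfies the hypotheses of Theorem 4.2 for almost every $\omega$.

The map $U(Z)$ is smooth off a set of codimension at least two. If $s_i$ are the singular values of $Z$, differentiating the polar decomposition gives

$$|\nabla U|^2=\sum_{i\ne l}\frac2{(s_i+s_l)^2}+(n-r_0)\sum_is_i^{-2}\le n\operatorname{tr}(ZZ^\top)^{-1}.$$

The inverse Wishart mean then yields $\mathcal I(U)\le nr_0/(n-r_0-1)\le2r_0$.

Let $Z_t$ be an $e^{-t}$-correlated copy of $Z$. For any square-integrable $F$, the quantity $\mathbb E\|F(Z)-F(Z_t)\|_F^2/(2t)$ increases to $\mathcal I(F)$ as $t\downarrow0$. Thus (17) and monotone convergence give

$$\mathbb E_\omega\,\mathcal I(F_\omega)\le4\rho\,\mathcal I(U)\le8\rho r_0 .$$

Theorem 4.2 now forces $p\ge2$ and $\rho\ge c\log(cr_0/p)$. Together with $\rho\ge1$, this gives $\rho\ge c\log(2+r_0/p)$ after decreasing $c$. ∎

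### A.4 Proof of Proposition 4.5

All inputs below have the form $(U,U^\top)$ with $U^\top U=I_r$.

**Part 1.** For $0\le j\le n$, let

$$U_j=\big[\cos(j\pi/n)\,e_1+\sin(j\pi/n)\,e_{r+1},\ e_2,\dots,e_r\big].$$

For $j<n$, the output on input $U_j$ has the form $(U_jT_j,\ T_j^{-1}U_j^\top)$ with $T_j$ invertible. The output on input $U_0$ can also be written in this form with $j=n$ and $T_n=\operatorname{diag}(-1,1,\dots,1)T_0$.

For every seed, some matrix $Q_j=T_jT_{j+1}^{-1}$ has negative determinant. Hence there is a fixed $j$ for which this happens with probability at least $1/n$. Give the two clients the inputs indexed by $j$ and $(j+1)\bmod n$. They satisfy $\Phi^*\le\pi^2/(4n^2)$.

Write $U=U_j$ and $U'=U_{j+1}$. When $\det Q_j<0$, the matrix $Q_j$ has a real eigenvalue $\lambda<0$ with a unit eigenvector $x$. Put $y=(U+U')(I+U^\top U')^{-1}x$. Then $U^\top y=U'^\top y=x$ and $|y|^2\le2$. Since

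$$-4E=UU^\top+U'U'^\top-UQ_jU'^\top-U'Q_j^{-1}U^\top,$$

we get $-4y^\top Ey=2-\lambda-\lambda^{-1}\ge4$. Therefore $\|E\|\ge\frac12$.

**Part 2.** We use a classical fact: any $d-r$ continuous sections of the tautological bundle over the Grassmannian of $r$-planes in $\mathbb R^d$ have a common zero (Živaljević & Vrećica, 1990; Dol'nikov, 1992).

Cover the rank-$r$ orthogonal projections by finitely many open Frobenius balls of radius $\varepsilon$, centered at projections $U_jU_j^\top$. Let $\lambda_j$ be a subordinate partition of unity, and let $(\tilde B_j,\tilde A_j)$ be the output on input $U_j$.

The $k\le d-r$ rows of $\sum_j\lambda_j(P)\tilde A_jP$ are continuous sections of the tautological bundle, so they all vanish at some $P$. Every $j$ with $\lambda_j(P)>0$ satisfies $\|U_jU_j^\top-P\|_F\le\varepsilon$. Approximate these positive weights by rational weights summing to one, and realize them by repeating clients. Then $\bar AP$ can be made arbitrarily small while $\bar B$ stays bounded. ∎
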